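\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\tr}{^{\rm t}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cone}{cone}

\title{\bfseries Termination of CLASSO: a short proof\\
and a smaller bound for the constrained LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Hobson, Butcher and Lentati that
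their algorithm CLASSO traces the entire constrained-LASSO path in finitely
many exact steps. As in their work, we assume only that the Hessian is
positive definite and that the constraints are feasible. For $p$ coefficients
and $m$ inequality rows, we show that the joint graph of the solution and its
minimum-norm multiplier is a union of $3^p2^m$ closed convex sets. This graph
is therefore a polygonal line, and a step of CLASSO follows it exactly to the
next vertex. The argument needs no directional multipliers, no separate count
of certificate faces and no results from parametric programming. It also
lowers the bound on the number of steps from $36^p16^m$ to $3^p2^m$.

\smallskip
\noindent\textbf{Keywords:} Constrained lasso; solution path; minimum-norm
multiplier; finite termination; degeneracy
\end{abstract}

\section{Introduction}\label{sec:intro}

The constrained LASSO adds linear equalities and inequalities to the
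$L_1$-penalised least-squares problem of \citet{Tibshirani1996}. Its solution
is a piecewise-affine function of the penalty parameter $\lambda$, and may be
computed segment by segment \citep{Gaines2018}, as in the unconstrained case
\citep{Efron2004}. Each segment is certified by Karush--Kuhn--Tucker (KKT)
multipliers. These can fail to be unique even under simple sign constraints,
and the length of a step then depends on which multipliers are used.

\citet{Hobson2026} show that a poor choice can lead to infinitely many steps
within one segment. Their algorithm, CLASSO, tracks the multiplier of least
norm, which they call the canonical certificate. Their main theorem states
that in exact arithmetic this rule recovers the whole path and arrives at
$\lambda=0$ after at most
\begin{equation}
(3^p2^m)^2\,2^{2p+2m}=36^p\,16^m
\label{eq:oldbound}
\end{equation}
steps, for $p$ coefficients and $m$ inequality rows. No constraint
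qualification or general position is assumed.

Their argument has several layers. The primal direction is justified by
constructing multipliers for a directional quadratic programme (QP) and
propagating a full certificate. A pattern count and a continuity theorem for
parametric QPs give the structure of the primal path. One must then show that
the certificate's rate exists and permits a positive step. Finally, the steps
are counted using cells indexed by a primal formula, a pattern and a face of
the certificate polyhedron. The last two parts are sketched in their paper and
completed in Lean~4.

In this paper we describe the solution and its canonical certificate together,
before considering the algorithm. The main observation is that complementary
slackness can be replaced by one linear equation whose normal, the right-hand
side $\bm b$ of the constraints, never changes. The test for a certificate to
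have least norm then depends only on which of its own bounds are tight. There
are $3^p2^m$ possibilities, and each gives a closed convex subset of the graph
of the path. Continuity, piecewise affinity and the count of segments follow
together. Once the outgoing segment is known to exist, two comparisons of
objective values show that its slopes are the ones CLASSO computes. We obtain
the full theorem, for the same algorithm, with $3^p2^m$ in place of
(\ref{eq:oldbound}).

Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:problem} sets out the optimality conditions.
Section~\ref{sec:algorithm} defines the algorithm. The path and termination
theorems are proved in Section~\ref{sec:theory}, and we conclude in
Section~\ref{sec:conc}.

\section{Related work}\label{sec:related}

Averaging two solutions with the same sign pattern is a standard way to prove
that the LASSO path is piecewise affine; see \citet[Lemma~2]{Mairal2012}.
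\citet{Hobson2026} apply it under constraints and bound the number of
\emph{primal} segments by $3^p2^m$. We use the same patterns, with one added
condition that makes them control the canonical certificate too. The
algorithm, its terminology and the interpretation of its lexicographic rate as
the derivative of that certificate are all due to those authors. Our
comparison is with their printed argument; we have not examined the Lean
sources.

For the unconstrained problem with a possibly singular Hessian,
\citet{Bringmann2018} obtain the possible directions from a nonnegative
least-squares problem. They show that an arbitrary choice may produce
infinitely many kinks, whereas the direction of least norm gives termination.
Their Lemma~11 reads the pattern from the subgradient rather than from the
coefficients, as we shall do. In their setting the subgradient is unique and
the coefficients need not be, which is the reverse of the situation here.

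In parametric quadratic programming, \citet{Arseneau1999} resolve degenerate
parameter values by an auxiliary QP. \citet{Spjotvold2007} use least-norm
selection and normal-cone optimality conditions to obtain continuous
piecewise-affine solutions. The qualitative part of Theorem~\ref{thm:path} is
a result of this kind, and we do not claim it as new. Likewise, the first
assertion of Lemma~\ref{lem:gap} is the description by \citet{Mangasarian1988}
of the solution set of a convex QP, applied to the dual problem. Our argument
for large $\lambda$ is essentially that of
\citet[Proposition~3]{Schmelzer2026}. None of these results is assumed below.

\section{Problem formulation}\label{sec:problem}

Let $\bm H$ be a symmetric positive-definite $p\times p$ matrix, and write
$q(\bbeta)=\tfrac12\bbeta\tr\bm H\bbeta-\bm h\tr\bbeta$. For $\lambda\ge0$
the problem is
\begin{equation}
\min_{\bbeta}\ f_\lambda(\bbeta)\equiv q(\bbeta)+\lambda\lVert\bbeta\rVert_1
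\quad\mbox{subject to}\quad\bm A\bbeta\preceq\bm b.
\label{eq:problem}
\end{equation}
In regression, $\bm H=\bm X\tr\bm X$, possibly with a ridge added, and
$\bm h=\bm X\tr\bm y$. The notation $\preceq$ means that
$\bm A_{i:}\bbeta\le b_i$ for $i$ in a set $\cI$ of size $m$, and that
$\bm A_{i:}\bbeta=b_i$ for the other rows. We assume throughout that a
feasible point exists. Since $f_\lambda$ is strictly convex and coercive,
(\ref{eq:problem}) has a unique solution $\bbeta(\lambda)$.

We use two textbook facts. The first is the KKT theorem for linear
constraints \citep[Theorems~28.2 and~28.3]{Rockafellar1970}. A feasible point
minimises a finite convex function under finitely many linear constraints if
and only if the negative of some subgradient is a combination of the normals
of the tight constraints, with nonnegative weights on the inequalities. The
second is that a finitely generated cone is closed
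\citep[Theorem~19.1]{Rockafellar1970}.

To any pair $(\bbeta,\bmu)$ we attach the vector
\[
\bm z=\bm h-\bm H\bbeta-\bm A\tr\bmu,
\]
and we call $\bmu$ \emph{dual feasible} at $(\bbeta,\lambda)$ if
\begin{equation}
-\lambda\le z_j\le\lambda\quad(1\le j\le p),\qquad\mu_i\ge0\quad(i\in\cI).
\label{eq:dualfeas}
\end{equation}
For feasible $\bbeta$, a \emph{certificate} is a dual-feasible $\bmu$ that
also satisfies
\begin{equation}
z_j\beta_j=\lambda|\beta_j|\quad(1\le j\le p),\qquad
\mu_i(b_i-\bm A_{i:}\bbeta)=0\quad(i\in\cI).
\label{eq:compl}
\end{equation}
The certificates form a polyhedron $\cM(\bbeta,\lambda)$. By the KKT theorem
it is nonempty exactly when $\bbeta=\bbeta(\lambda)$, and its point of least
Euclidean norm is then the \emph{canonical certificate} $\bmu^\star(\lambda)$.
We call $\lambda\mapsto(\bbeta(\lambda),\bmu^\star(\lambda))$ the
\emph{canonical path}. A \emph{breakpoint} is a value $\lambda>0$ with no
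neighbourhood on which this path is affine.

For $\bmu$ dual feasible at $(\bbeta,\lambda)$ and any feasible $\bm x$,
define the gap
\begin{equation}
G(\bm x)\equiv\sum_j\bigl(\lambda|x_j|-z_jx_j\bigr)
+\sum_{i\in\cI}\mu_i(b_i-\bm A_{i:}\bm x)
=\lambda\lVert\bm x\rVert_1+(\bm H\bbeta-\bm h)\tr\bm x+\bm b\tr\bmu.
\label{eq:gap}
\end{equation}
The last expression follows on substituting for $\bm z$. Every term in the two
sums is nonnegative, so (\ref{eq:compl}) is equivalent to $G(\bbeta)=0$.

\begin{lemma}[Complementarity as one equation]\label{lem:gap}
Let $\bmu\in\cM(\bbeta,\lambda)$. Then $\cM(\bbeta,\lambda)$ consists of the
dual-feasible $\bnu$ with $\bm b\tr\bnu=\bm b\tr\bmu$. All certificates give
the same function $G$, and for feasible $\bm x$,
\begin{equation}
f_\lambda(\bm x)=f_\lambda(\bbeta)+G(\bm x)
+\tfrac12(\bm x-\bbeta)\tr\bm H(\bm x-\bbeta).
\label{eq:expand}
\end{equation}
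\end{lemma}

\begin{proof}
The multiplier enters the last expression in (\ref{eq:gap}) only through
$\bm b\tr\bmu$, which gives the first two assertions. For the third, expand
$q$ about $\bbeta$ and use $G(\bbeta)=0$.
\end{proof}

\section{The CLASSO algorithm in exact arithmetic}\label{sec:algorithm}

This section restates the rule of \citet[Sections~5 and~6.1]{Hobson2026}. It
contains only definitions. The existence of every quantity involved will
follow from Section~\ref{sec:theory}.

\subsection{One step}

Let $\lambda>0$, $\bbeta=\bbeta(\lambda)$ and
$\bmu^\star=\bmu^\star(\lambda)$. Take any certificate $\bmu$, for example
$\bmu^\star$, and put $\bm g=\bm z/\lambda$. The \emph{direction}
$\dot{\bbeta}$ minimises $\tfrac12\bm v\tr\bm H\bm v+\bm g\tr\bm v$ over the
cone $\mathcal C$ defined by
\begin{equation}
\begin{aligned}
v_j&=0&&\mbox{if }|g_j|<1,\\
g_jv_j&\le0&&\mbox{if }|g_j|=1\mbox{ and }\beta_j=0,\\
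\bm A_{i:}\bm v&=0&&\mbox{if }i\notin\cI\mbox{ or }\mu_i>0,\\
\bm A_{i:}\bm v&\ge0&&\mbox{for the other rows binding at }\bbeta.
\end{aligned}
\label{eq:cone}
\end{equation}

Write $\bbeta_\Delta=\bbeta-\Delta\dot{\bbeta}$. For all small $\Delta>0$ this
vector has the same signs $\bm\sigma\in\{-1,0,1\}^p$ and the same set
$B\subseteq\cI$ of binding inequalities; these form the \emph{outgoing
pattern}. For $0\le\Delta\le\lambda$, let $\cP(\Delta)$ be the set of $\bnu$
that are dual feasible at $(\bbeta_\Delta,\lambda-\Delta)$ and satisfy
\begin{equation}
z_j=\sigma_j(\lambda-\Delta)\quad(\sigma_j\ne0),\qquad
\nu_i=0\quad(i\in\cI\setminus B),
\label{eq:outgoing}
\end{equation}
where $\bm z$ is attached to $(\bbeta_\Delta,\bnu)$. Thus
$\cP(\Delta)=\cM(\bbeta_\Delta,\lambda-\Delta)$ whenever $\bbeta_\Delta$ is
feasible and has exactly the outgoing pattern. Splitting each equation into
two inequalities gives a description
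\[
\cP(\Delta)=\{\bnu:\bm r_k\tr\bnu\le c_k+\Delta\dot c_k\mbox{ for all }k\}
\]
with finitely many fixed $\bm r_k$, $c_k$ and $\dot c_k$. Put
\[
\cT=\{k:\bm r_k\tr\bmu^\star=c_k\},\qquad
\cW=\{\bm w:\bm r_k\tr\bm w\le\dot c_k\mbox{ for all }k\in\cT\}.
\]
The \emph{lexicographic rate} $\bm w^\star$ is the vector of least norm among
the minimisers of $\bm w\tr\bmu^\star$ over $\cW$. Write
\[
\bmu_\Delta=\bmu^\star+\Delta\bm w^\star,\qquad
\cT^\star=\{k\in\cT:\bm r_k\tr\bm w^\star=\dot c_k\}.
\]

A step $\Delta\in[0,\lambda]$ is \emph{admissible} if
\begin{enumerate}
\item[\textbf{(A1)}] the outgoing pattern holds in the weak sense that
$\bbeta_\Delta$ is feasible and $\sigma_j\beta_{\Delta,j}\ge0$ for all $j$;
\item[\textbf{(A2)}] $\bmu_\Delta\in\cM(\bbeta_\Delta,\lambda-\Delta)$;
\item[\textbf{(A3)}] $-\bmu_\Delta\in\cone\{\bm r_k:k\in\cT^\star\}$.
\end{enumerate}
In \textbf{(A1)}, coordinates with $\sigma_j=0$ stay at zero and rows in $B$
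stay binding automatically. CLASSO takes the greatest admissible step
$\bar\Delta$ and repeats from $(\lambda-\bar\Delta,\bbeta_{\bar\Delta})$,
stopping when the parameter is zero.

The step is located by scanning six events along
$(\bbeta_\Delta,\bmu_\Delta)$. These are a nonzero coefficient reaching zero
(\textbf{E1}), an initially interior $z_j$ reaching a bound (\textbf{E2}), a
slack row becoming tight (\textbf{E3}), a positive inequality multiplier
reaching zero (\textbf{E4}), a $z_j$ with $\sigma_j=0$ passing from one bound
to the other (\textbf{E5}), and the last $\Delta$ at which \textbf{(A3)} holds
(\textbf{E6}).

\subsection{Initialisation}

The \emph{lexicographic initial point} $\bbeta^{(0)}$ minimises $q$ among the
feasible points of least $L_1$ norm. The initial parameter $\lambda^{(0)}$ is
the least $\lambda\ge0$ at which $\bbeta^{(0)}$ has a certificate.

\section{Path finiteness and termination}\label{sec:theory}

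We begin with the canonical path, making no reference to the algorithm.

\begin{theorem}[Piecewise-affine canonical path]\label{thm:path}
The half-line $[0,\infty)$ is covered by at most $3^p2^m$ closed intervals on
each of which the canonical path is affine. In particular, the path is
continuous and has at most $3^p2^m-1$ breakpoints.
\end{theorem}

\begin{proof}
For $\bm s\in\{-1,0,1\}^p$ and $Z\subseteq\cI$, define
\[
K_{\bm s,Z}=\bigl\{\bdelta:\ \bm b\tr\bdelta=0,\ \
s_j(\bm A\tr\bdelta)_j\ge0\ \ (1\le j\le p),\ \
\delta_i\ge0\ \ (i\in Z)\bigr\}.
\]
Let the \emph{cell} $\Gamma_{\bm s,Z}$ consist of the triples
$(\lambda,\bbeta,\bmu)$ such that $\lambda\ge0$, $\bbeta$ is feasible, $\bmu$
is dual feasible, and
\begin{subequations}\label{eq:cell}
\begin{gather}
\beta_j=0\quad(s_j=0),\qquad
z_j=s_j\lambda\ \mbox{ and }\ s_j\beta_j\ge0\quad(s_j\ne0),\label{eq:cella}\\
\mu_i=0\quad(i\in Z),\qquad
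\bm A_{i:}\bbeta=b_i\quad(i\in\cI\setminus Z),\label{eq:cellb}\\
\bmu\tr\bdelta\ge0\quad\mbox{for all }\bdelta\in K_{\bm s,Z}.\label{eq:cellc}
\end{gather}
\end{subequations}
Since $K_{\bm s,Z}$ does not depend on the triple, the cell is an intersection
of closed half-spaces. It is therefore closed and convex.

Every cell lies in the graph of the canonical path. Indeed,
(\ref{eq:cella}) and (\ref{eq:cellb}) imply (\ref{eq:compl}), so $\bmu$ is a
certificate and $\bbeta=\bbeta(\lambda)$. Let $\bmu+\bdelta$ be any other
certificate. Lemma~\ref{lem:gap} gives $\bm b\tr\bdelta=0$. The vector
attached to this certificate is $\bm z-\bm A\tr\bdelta$, so its dual
feasibility gives the remaining conditions for $\bdelta\in K_{\bm s,Z}$. By
(\ref{eq:cellc}), $\lVert\bmu+\bdelta\rVert\ge\lVert\bmu\rVert$, and hence
$\bmu=\bmu^\star(\lambda)$.

Conversely, every point $(\lambda,\bbeta,\bmu)$ of the graph with $\lambda>0$
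lies in a cell. Choose the pattern that records the tight bounds in
(\ref{eq:dualfeas}):
\[
s_j=\begin{cases}\sign z_j&\mbox{if }|z_j|=\lambda,\\
0&\mbox{otherwise},\end{cases}
\qquad Z=\{i\in\cI:\mu_i=0\}.
\]
Then (\ref{eq:cella}) and (\ref{eq:cellb}) follow from (\ref{eq:compl}). A
direction $\bdelta\in K_{\bm s,Z}$ respects every tight bound, so
$\bmu+t\bdelta$ is dual feasible for small $t>0$, and is a certificate by
Lemma~\ref{lem:gap}. Thus
$\lVert\bmu+t\bdelta\rVert^2\ge\lVert\bmu\rVert^2$ for small $t>0$, which
gives (\ref{eq:cellc}).

A convex subset of the graph of a function of one variable lies over an
interval, on which the function preserves convex combinations and so is
affine. If the subset is closed then so is the interval, because an affine
function has a limit at each finite endpoint. The cells therefore give at most
$3^p2^m$ closed intervals on which the path is affine. Their union is closed
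and contains $(0,\infty)$, so it is $[0,\infty)$, and continuity follows.
Finally, for each $\lambda\ge0$ one of the intervals contains
$[\lambda,\lambda+\varepsilon]$ for some $\varepsilon>0$. If $\lambda$ is zero
or a breakpoint, it must be the left endpoint of that interval. This gives the
count.
\end{proof}

\begin{remark}
Without (\ref{eq:cellc}), the cells are the pattern systems of
\citet{Hobson2026}. Their projections onto $(\lambda,\bbeta)$ are still convex
subsets of the graph of $\bbeta(\lambda)$, so the proof also gives their
theorem on the primal path. To see what the added condition does, take $p=1$,
$H=h=1$ and the equality $\beta=0$, so that $\cM=[1-\lambda,1+\lambda]$.
Without (\ref{eq:cellc}), all three patterns occur at every $\lambda$. With
it, $s=0$ gives $\mu=0$ on $[1,\infty)$, $s=1$ gives $\mu=1-\lambda$ on
$[0,1]$, and the cell for $s=-1$ is empty.
\end{remark}

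\subsection{Identification of the step}

We next check that the algorithm follows the segments just obtained.

\begin{proposition}[One step traverses one segment]\label{prop:step}
Let $\lambda>0$, and let $\lambda-D$ be the largest breakpoint strictly below
$\lambda$, or zero if there is none. Then $\dot{\bbeta}$ and $\bm w^\star$
exist and are unique, the admissible steps form the interval $[0,D]$, and
\[
\bbeta_\Delta=\bbeta(\lambda-\Delta),\qquad
\bmu_\Delta=\bmu^\star(\lambda-\Delta)\qquad(0\le\Delta\le D).
\]
Moreover, $D$ is the smaller of $\lambda$ and the first positive event time of
\textbf{E1}--\textbf{E6}, the latter being infinite if no event occurs.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:path}, $D>0$ and there are vectors $\bm d$ and $\bm u$
with
\[
\bbeta(\lambda-\Delta)=\bbeta-\Delta\bm d,\qquad
\bmu^\star(\lambda-\Delta)=\bmu^\star+\Delta\bm u\qquad(0\le\Delta\le D).
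\]

\smallskip\noindent\textit{Step 1: the direction is $\bm d$.}
Let $G$ be the gap at $(\bbeta,\lambda)$, which by Lemma~\ref{lem:gap} may be
computed from any certificate. Comparing (\ref{eq:cone}) with (\ref{eq:gap})
term by term shows that
\[
\bm v\in\mathcal C\iff\bbeta-\Delta\bm v\mbox{ is feasible and }
G(\bbeta-\Delta\bm v)=0\mbox{ for all small }\Delta>0.
\]
For small $\Delta>0$, the signs and slack rows of the feasible point
$\bm x=\bbeta-\Delta\bm d$ do not depend on $\Delta$. Its canonical
certificate vanishes on those rows and has $z_j=(\lambda-\Delta)\sign x_j$
wherever $x_j\ne0$. By continuity, $\bmu^\star$ vanishes on the same rows and
has $z_j=\lambda\sign x_j$ on the same coordinates. Hence $G(\bm x)=0$ and
$\bm d\in\mathcal C$.

For any $\bm v\in\mathcal C$ and small $\Delta>0$, the vanishing of the gap
gives
$\lVert\bbeta-\Delta\bm v\rVert_1=\bm g\tr(\bbeta-\Delta\bm v)
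=\lVert\bbeta\rVert_1-\Delta\bm g\tr\bm v$. Together with (\ref{eq:expand}),
this yields
\[
f_{\lambda-\Delta}(\bbeta-\Delta\bm v)
=f_\lambda(\bbeta)-\Delta\lVert\bbeta\rVert_1
+\Delta^2\bigl(\tfrac12\bm v\tr\bm H\bm v+\bm g\tr\bm v\bigr).
\]
Since $\bbeta-\Delta\bm d$ is optimal at $\lambda-\Delta$, no
$\bm v\in\mathcal C$ makes the bracket smaller than $\bm d$ does. The bracket
is strictly convex, so $\dot{\bbeta}=\bm d$.

\smallskip\noindent\textit{Step 2: the rate is $\bm u$.}
For small $\Delta>0$ we have
$\cP(\Delta)=\cM(\bbeta_\Delta,\lambda-\Delta)$, whose point of least norm is
$\bmu^\star+\Delta\bm u$. Letting $\Delta\to0$ shows that
$\bmu^\star\in\cP(0)$, and the rows in $\cT$ show that $\bm u\in\cW$. The
other rows are strictly slack at $\Delta=0$, so every $\bm w\in\cW$ satisfies
$\bmu^\star+\Delta\bm w\in\cP(\Delta)$ for small $\Delta>0$. Comparing squared
norms gives
\[
2\bm u\tr\bmu^\star+\Delta\lVert\bm u\rVert^2
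\le2\bm w\tr\bmu^\star+\Delta\lVert\bm w\rVert^2
\quad\mbox{for all small }\Delta>0.
\]
Thus $\bm u$ minimises $\bm w\tr\bmu^\star$ over $\cW$ and has least norm
among the minimisers. These form a convex set, so $\bm w^\star=\bm u$.

\smallskip\noindent\textit{Step 3: the length is $D$.}
For $\bnu=\bmu_\Delta$, the equations (\ref{eq:outgoing}) are affine in
$\Delta$ and hold for small $\Delta>0$, so they hold identically. Given
\textbf{(A1)}, condition \textbf{(A2)} therefore reduces to dual feasibility.
The two conditions are thus a finite system of weak affine inequalities in
$\Delta$. They define an interval $[0,L]\subseteq[0,\lambda]$, on which
$\bbeta_\Delta=\bbeta(\lambda-\Delta)$ and $\bmu_\Delta\in\cP(\Delta)$. We
have $L\ge D$: for $\Delta<D$ only the sign conditions need checking, and when
$\sigma_j\ne0$, (\ref{eq:outgoing}) and (\ref{eq:compl}) give
$(\lambda-\Delta)\sigma_j\beta_{\Delta,j}=(\lambda-\Delta)|\beta_{\Delta,j}|$.

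An affine function that is nonnegative on $[0,L]$ is either identically zero
or positive throughout $(0,L)$. Apply this to
\[
\sigma_j\beta_{\Delta,j},\qquad b_i-\bm A_{i:}\bbeta_\Delta,\qquad
c_k+\Delta\dot c_k-\bm r_k\tr\bmu_\Delta.
\]
For $0<\Delta<L$, the first two families show that $\bbeta_\Delta$ has exactly
the outgoing pattern, so $\cP(\Delta)=\cM(\bbeta_\Delta,\lambda-\Delta)$. The
third shows that the rows tight at $\bmu_\Delta$ are exactly those in
$\cT^\star$. Hence \textbf{(A3)} is the KKT condition for $\bmu_\Delta$ to
minimise $\tfrac12\lVert\bnu\rVert^2$ over this polyhedron:
\begin{equation}
\mbox{\textbf{(A3)} holds}\iff\bmu_\Delta=\bmu^\star(\lambda-\Delta)
\qquad(0<\Delta<L).
\label{eq:horizon}
\end{equation}
The cone in \textbf{(A3)} is closed and convex, so that condition defines a
closed interval, which contains $(0,D)$ by (\ref{eq:horizon}). The admissible
steps therefore form an interval $[0,\bar\Delta]$ with $D\le\bar\Delta\le L$.
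By (\ref{eq:horizon}) again, the canonical path is affine on
$(\lambda-\bar\Delta,\lambda)$, and so $\bar\Delta=D$.

\smallskip\noindent\textit{Step 4: the events.}
Among the inequalities defining $L$, those tight at $\Delta=0$ hold for all
$\Delta\ge0$. If $\sigma_j\ne0$, the opposite bound on $z_j$ has slack
$2(\lambda-\Delta)$, which vanishes only at $\Delta=\lambda$. The roots of the
remaining inequalities are \textbf{E1}--\textbf{E5}, and the right endpoint of
the interval defined by \textbf{(A3)} is \textbf{E6}.
\end{proof}

\subsection{Termination of the traversal}

\begin{theorem}[Termination within $3^p2^m$ steps]\label{thm:termination}
Suppose that $\bm H$ is positive definite and that (\ref{eq:problem}) is
feasible. From any certified point, CLASSO in exact arithmetic arrives at
$\lambda=0$ after
\[
N_{\rm step}\le3^p\,2^m
\]
steps. Each point visited solves (\ref{eq:problem}) at its parameter value, as
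does each affine interpolant between consecutive points. The lexicographic
initialisation is well defined and $\bbeta(\lambda)=\bbeta^{(0)}$ for all
$\lambda\ge\lambda^{(0)}$, so a run started there recovers the entire path.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:step}, each step follows the canonical path to the
next breakpoint below the current parameter, or to zero.
Theorem~\ref{thm:path} allows at most $3^p2^m-1$ breakpoints. This proves
everything except the assertion about initialisation.

One of the intervals in Theorem~\ref{thm:path} is unbounded. For every
feasible $\bm x$,
\[
q(\bbeta(\lambda))+\lambda\lVert\bbeta(\lambda)\rVert_1
\le q(\bm x)+\lambda\lVert\bm x\rVert_1.
\]
Since $q$ is bounded below, $\bbeta(\lambda)$ stays bounded as
$\lambda\to\infty$. Being affine on the unbounded interval, it is constant
there. The same inequality, for large $\lambda$, shows that this constant
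minimises first the $L_1$ norm and then $q$. It is therefore $\bbeta^{(0)}$,
which is unique by strict convexity. The parameters $\lambda\ge0$ at which
$\bbeta^{(0)}$ is optimal, or equivalently has a certificate, are those with
$f_\lambda(\bbeta^{(0)})\le f_\lambda(\bm x)$ for all feasible $\bm x$. These
inequalities are affine in $\lambda$ and hold for large $\lambda$, so they
define a closed half-line $[\lambda^{(0)},\infty)$.
\end{proof}

\begin{remark}
CLASSO omits from its output certain points across which the primal direction
is constant. This affects neither the number of steps nor the interpolated
solution, so Theorem~\ref{thm:termination} applies to the recorded output as
well.
\end{remark}

\begin{remark}
Without constraints, the bound is sharp to within a factor of two.
\citet[Theorem~1]{Mairal2012} construct LASSO problems with invertible design
whose paths have $(3^p+1)/2$ segments, including the constant one. By
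Proposition~\ref{prop:step}, a run started inside the constant segment takes
exactly that many steps.
\end{remark}

\section{Conclusions}\label{sec:conc}

We have derived the termination theorem of \citet{Hobson2026} from one
convexity argument for the solution and its canonical certificate together.
Writing complementarity as a single equation makes the minimum-norm condition
depend on the pattern alone. The steps of CLASSO are then exactly the segments
of the canonical path, and the bound $3^p2^m$ already known for the primal
segments also covers the steps in which only the certificate changes slope.

The result concerns exact arithmetic and says nothing about the floating-point
implementation. Unlike the original proof, ours has not been machine-checked.
We have not determined the best dependence of the bound on $m$.

\end{document}
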